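# Structural Encodings on Random Graphs: When Do More Motifs Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks are often strengthened with motif counts or with message passing along short cycles. The resulting hierarchies are strict on specially constructed graphs. On random graphs their separating power collapses, because color refinement already identifies almost every input. We prove that the cycle hierarchy is nevertheless strict in achievable accuracy. On a sparse Erdős–Rényi graph of average degree $d$, give a network the location of every cycle of length at most $\ell$, node identifiers, unlimited computation, and $o(d)$ aggregated bits per node. Everything it computes is then asymptotically independent of the signed counts of longer cycles. This determines the optimal accuracy of every level for cycle counting and for detecting communities below the Kesten–Stigum threshold, where each level strictly improves on the previous one. The capacity requirement is tight up to a logarithmic factor. More generally, motifs whose 2-density exceeds the maximum 2-density of a target pattern give no asymptotic advantage over counting edges.

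## 1 Introduction

Message passing neural networks (MPNNs) distinguish no more graphs than the 1-dimensional Weisfeiler–Leman (1-WL) test (Xu et al., 2019; Morris et al., 2019), and they cannot count cycles (Chen et al., 2020). A common remedy is to supply the missing structure. One can append motif counts to the node features (Barceló et al., 2021; Bouritsas et al., 2023), or pass messages along cliques and short cycles (Bodnar et al., 2021a,b; Paolino et al., 2024). Allowing longer cycles produces a hierarchy of models.

The theory of this hierarchy says little about typical inputs. Its levels are separated by pairs of graphs that 1-WL cannot tell apart. Yet 1-WL identifies nearly all graphs in common benchmarks (Zopf, 2022). It also identifies $G(n,p)$ with high probability whenever $(1+\varepsilon)\ln n\le np\le n/2$ (Babai et al., 1980; Gaudio et al., 2022; Anastos et al., 2025). On such data, all levels have the same separating power. This leaves two questions:

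1. Is the hierarchy strict on random graphs, for networks of realistic size?
2. What is the best accuracy that each level can achieve?

Consider a random graph of average degree $n^{1/10}$, labeled by whether its number of hexagons exceeds the median. Give every node the subgraph counts of all connected patterns on at most six nodes, except the hexagon. The 1-WL colors alone determine the label with high probability. We show that every MPNN of polylogarithmic depth, width and precision still has accuracy $1/2+o(1)$, however it is trained.

### 1.1 Our Contribution

We study networks that receive all copies of their motifs for free. Their only restriction is their *capacity* $\kappa$, the number of bits aggregated at a node over all layers. Our main inequality (Theorem 4.1) bounds how well such a network predicts a signed subgraph count on $G(n,d/n)$. For $\kappa=o(d)$, it has three consequences.

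- **Dense motifs do not help with sparser targets** (Theorem 4.2). The criterion compares 2-densities and holds for all $1\ll d\le n/2$.
- **Short cycles do not help with longer ones** (Theorem 5.1). Given all cycles of length at most $\ell<k$, the optimal accuracy on the $k$-cycle median task is
$$\tfrac12+\tfrac1\pi\arctan\sqrt{kd^{k-1}/n}+o(1).$$
- **One task separates all levels** (Theorem 5.3). In distinguishing a sparse block model of strength $0<\lambda<1$ from an Erdős–Rényi graph, level $\ell$ has optimal accuracy $\Phi(s_\ell/2)+o(1)$. Here $s_\ell^2=\sum_{k=3}^{\ell}\lambda^k/(2k)$ and $\Phi$ is the normal distribution function.

### 1.2 Related Work

**Expressivity of motif-based GNNs.** Barceló et al. (2021) and Paolino et al. (2024) prove worst-case separations between motif-based models. Pellizzoni et al. (2025) show that ordinary MPNNs can often count substructures on real data. Kemper et al. (2025) argue that separating power cannot explain the benefit of richer architectures, and propose a complexity measure based on lossy messages. Morris et al. (2024, Challenge II.5) ask for lower bounds on the resources a GNN needs to count given substructures.

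**Capacity and communication.** Loukas (2020a,b) introduced communication arguments for depth and width, including worst-case bounds for cycle detection. Nerem et al. (2026) limit random-feature MPNNs using constructed graph pairs. Distributed and sketching lower bounds for subgraph problems likewise use purpose-built instances (Drucker et al., 2014; Kallaugher et al., 2018).

Our analytic tool follows the Gap-Hamming literature, which shows that an inner product stays spread out on large product sets (Chakrabarti and Regev, 2012; Vidick, 2012; Sherstov, 2012). For two players, unbiased bits and the standard inner product, Proposition B.2 is the Fisher information bound of Hadar et al. (2019), up to a constant. Our proof uses a coupling inequality of Marton (1996).

**Cycles in random graphs.** The limit theory of signed subgraph counts is due to Janson (1994). Cycle expansions of the block model likelihood ratio are due to Mossel et al. (2015) and, for growing degree, Banerjee (2018) and Banerjee and Ma (2017). We reprove the forms that we need.

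**Comparison with prior work.** To our knowledge, no earlier work separates the levels of the cycle hierarchy on Erdős–Rényi inputs. Communication arguments do not apply directly, because the motif features are themselves expensive to communicate. We remove this obstacle by drawing the input from a denser random graph in which the motifs are still rare but the target is abundant.

## 2 Preliminaries

Input graphs are simple and have node set $[n]$. For a graph $H$, let $v(H)$, $e(H)$ and $\operatorname{aut}(H)$ count its nodes, edges and automorphisms. Patterns have no isolated nodes, and copies need not be induced. Let $N_H$ be the number of copies of $H$ in the input $G$.

Unless stated otherwise, $G\sim G(n,p)$ with $1\le d:=np\le n/2$. We write $\|X\|=(\mathbb EX^2)^{1/2}$. Let $A_e$ indicate that the pair $e$ is an edge, and set $\sigma^2=p(1-p)$ and $g_e=(A_e-p)/\sigma$.

**Definition 2.1 (Signed count).** For a pattern $H$ with $v\le n$ nodes,
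$$Z_H=\big(\operatorname{aut}(H)\,(n)_v\big)^{-1/2}\sum_{\varphi:V(H)\hookrightarrow[n]}\ \prod_{e\in E(H)}g_{\varphi(e)},$$
where $(n)_v=n(n-1)\cdots(n-v+1)$. We abbreviate $Z_k=Z_{C_k}$ and $Z_2=Z_{K_2}$.

Signed counts of non-isomorphic patterns are centered and orthonormal. The variable $Z_2$ is the standardized number of edges.

## 3 Message Passing With Revealed Motifs

Let $\mathcal P$ be a finite family of patterns with at least three nodes each. Let $R_{\mathcal P}(G)$ be the set of edges that lie in a copy of some $P\in\mathcal P$.

**Definition 3.1 ($\mathcal P$-network).** A $\mathcal P$-network starts from
$$\tau_0=\big(\omega,\ e(G),\ R_{\mathcal P}(G)\big),$$
where $\omega$ is a random seed independent of $G$. Layer $t$ has a commutative monoid $(M_t,\oplus)$ with at most $2^{b_t}$ elements, and an arbitrary $M_t$-valued message function $m_t$. It computes
$$a_v^{(t)}=\bigoplus_{u:\,uv\in E(G)}m_t(u,v,\tau_{t-1}),\qquad \tau_t=\big(\tau_{t-1},(a^{(t)}_v)_{v\in[n]}\big).$$
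After $L$ layers, the output is any function of the *transcript* $\tau=\tau_L$. The *capacity* is $\kappa=\max\{1,\sum_tb_t\}$. All ingredients may depend on $n$ and $p$.

A *level-$\ell$ network* is a $\{C_3,\dots,C_\ell\}$-network. For $\ell=2$, the family is empty.

Node states are functions of the transcript. Identifiers, random features, update functions, virtual nodes and attention across all node states are therefore free. Summing or maximizing $w$ fixed-point numbers of $b$ bits costs $b_t=O(w(b+\log n))$. Means and softmax attention are quotients of such sums.

Computations inside $R_{\mathcal P}(G)$ are also free. Level $\ell$ thus includes message passing along cycles of length at most $\ell$. For $\ell\ge3$, it includes clique and ring complexes with boundary and upper-adjacency messages, with rings of length at most $\ell$. In those models, the state of an unrevealed edge is a function of the histories of its endpoints.

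### 3.1 Example: $\mathcal F$-MPNNs

An $\mathcal F$-MPNN appends to each node its rooted counts of the patterns in $\mathcal F$. Level $\ell$ simulates a large family of such features.

**Proposition 3.2.** *Let $P\ne C_{\ell+1}$ be a connected rooted pattern with at most $\ell+1$ nodes. A level-$\ell$ network of capacity $O_\ell(\log n)$ computes the rooted subgraph and homomorphism counts of $P$ at every node.*

The proof is in Appendix A.

Real-valued networks are covered by rounding. Consider an $\mathcal F$-MPNN of width $w$ and depth $L$, with sum aggregation and sum pooling. Suppose its maps are $\Lambda$-Lipschitz in the maximum norm and its messages are bounded by $\Lambda$, where $1\le\Lambda\le n^{O(1)}$. Rounding messages to multiples of $\delta$ gives state errors $\epsilon_t\le n\Lambda^2\epsilon_{t-1}+n\Lambda\delta$. The output score therefore changes by at most $2\delta(n\Lambda^2)^{L+1}$.

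Taking $\delta=n^{-O(L)}$ gives capacity $O(wL^2\log n)$. Our accuracy bounds apply to these networks when correct predictions are required to have an inverse polynomial margin.

## 4 Prediction Bounds With Respect to Motif Density

### 4.1 Problem Setup and Assumptions

Patterns are fixed. Constants may depend on them, but never on $n$, $p$ or the network. The largest fraction of the variance of $Z_H$ that any output explains is $\|\mathbb E[Z_H\mid\tau]\|^2$.

For $0<r\le1$, define
$$\Delta_r(J)=n^{v(J)-2}r^{e(J)-1}.$$
Up to a constant, this is the expected number of copies of $J$ through a given edge of $G(n,r)$. The *2-density* and *maximum 2-density* are
$$d_2(J)=\frac{e(J)-1}{v(J)-2},\qquad m_2(F)=\max_{J\subseteq F,\ v(J)\ge3}d_2(J).$$

### 4.2 Main Results

**Theorem 4.1.** *Let $H$ have minimum degree at least two. For every $\mathcal P$-network of capacity $\kappa$ and every $r\in[2p,1]$,*
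$$\big\|\mathbb E[Z_H\mid\tau]\big\|^2\le C\Bigg(\underbrace{\frac{\kappa}{d}}_{\text{capacity}}+\underbrace{\sum_J\frac1{\Delta_r(J)}}_{\text{target term}}+\underbrace{\sum_{P\in\mathcal P}\Delta_r(P)}_{\text{motif term}}\Bigg),$$
*where $J$ ranges over the induced subgraphs of $H$ with at least two edges.*

The parameter $r$ belongs only to the proof (Appendix C). We generate $G$ by thinning a host graph $\Gamma\sim G(n,r)$. If the motif term is small, few host edges lie in motifs, and revealing their status determines $R_{\mathcal P}(G)$. If the target term is small, copies of $H$ are spread evenly over the remaining host edges. These edges are still independent, so a communication argument applies to them.

A suitable $r$ exists when the motifs are denser than the target.

**Theorem 4.2.** *Let $F$ contain a cycle, and suppose $d_2(P)>m_2(F)$ for all $P\in\mathcal P$. There are $c,C>0$ such that, for all $1\le d\le n/2$, every output $h$ of a $\mathcal P$-network with $0<\operatorname{Var}h<\infty$ satisfies*
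$$|\operatorname{corr}(h,N_F)|\le\operatorname{corr}(e(G),N_F)+C\big(\sqrt{\kappa/d}+n^{-c}\big).$$

For example, knowing all triangles, and hence all cliques, does not help to count $K_{2,3}$. The density inequality must be strict, as $P=F=C_k$ shows.

For cycles we obtain asymptotic independence.

**Theorem 4.3.** *Fix $m>\ell\ge2$. Suppose $d\to\infty$, $d^{\ell-1}=o(n)$ and $\kappa=o(d)$. For every sequence of level-$\ell$ networks and every bounded continuous $\psi$,*
$$\mathbb E[\psi(Z_{\ell+1},\dots,Z_m)\mid\tau]\longrightarrow\mathbb E\,\psi(\xi_{\ell+1},\dots,\xi_m)$$
*in probability, where the $\xi_k$ are independent standard normal variables.*

Both theorems are proved in Appendix D.

For $d\ge\ln n$, the capacity condition is tight up to a factor $O(\log n)$. With high probability all degrees are at most $10d$. Aggregating identifiers by set union, keeping only the $\lceil10d\rceil$ smallest, then records the whole graph with capacity $O(d\log n)$.

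## 5 When Do More Motifs Help?

We now determine optimal accuracies. Throughout, $d\to\infty$, and the optimum is over all networks within a capacity budget $1\le\kappa=o(d)$. Proofs are in Appendix E.

The *$k$-cycle task* asks whether $N_{C_k}$ exceeds its median.

**Theorem 5.1.** *For $k\ge3$ and $\ell\ge2$, the optimal accuracy of level-$\ell$ networks on the $k$-cycle task is*

i) *equal to $1$ if $k\le\ell$;*

ii) *equal to $\frac12+\frac1\pi\arctan\sqrt{kd^{k-1}/n}+o(1)$ if $k>\ell$. Thresholding the number of edges attains this value.*

Taking $\ell=k-1$ and applying Proposition 3.2 settles pattern selection for this task, among patterns no larger than the target.

**Corollary 5.2.** *Let $\log n\ll d\ll n^{1/(k-1)}$, and let $\mathcal F$ be any family of connected patterns with at most $k$ nodes. With subgraph counts as features, the optimal accuracy of $\mathcal F$-MPNNs on the $k$-cycle task is $1$ if $C_k\in\mathcal F$, and $1/2+o(1)$ otherwise.*

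The hierarchy also appears when the label is not defined through cycles. In the *community task*, the input comes with equal probability from $G(n,p)$ or from a two-community block model, and the network must say which. The block model draws independent uniform signs $z_v$ and includes each edge $uv$ independently with probability
$$p+\sigma\sqrt{\lambda/n}\;z_uz_v.$$
The Kesten–Stigum threshold is $\lambda=1$.

**Theorem 5.3.** *Fix $0<\lambda<1$ and $\ell\ge2$, and suppose $d^{\ell-1}=o(n)$. The optimal accuracy of level-$\ell$ networks on the community task converges to*
$$\Phi(s_\ell/2),\qquad s_\ell^2=\sum_{k=3}^{\ell}\frac{\lambda^k}{2k}.$$
*A linear threshold function of $N_{C_3},\dots,N_{C_\ell}$ attains the limit.*

For $d=\log^2n$, the theorem applies to every fixed $\ell$, although 1-WL identifies the input with high probability. Each additional cycle length strictly improves the optimum. Within a level, knowing where the cycles lie and passing messages along them gives no asymptotic gain over their total counts.

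## 6 Conclusion

The cycle hierarchy of GNNs is strict on sparse random graphs once capacity is small compared with the average degree. A network cannot make up for a missing longer cycle through identifiers, nonlinear updates or global computation. Since the bounds concern the information in the transcript, they hold for every training procedure and sample size.

**Limitations.** Aggregation must be a commutative monoid operation. Architectures that keep a separate state for each node pair generally exceed our capacity budget. We do not determine whether longer cycles can help to predict shorter ones. The accuracy formulas are asymptotic.

**Future Work.** It remains to close the logarithmic gap in capacity, and to treat node-level motif counts in graphs where most edges lie in a motif.

## A Proof of Proposition 3.2

Let $R$ be the revealed edge set. We prove the claim more generally for patterns in which some edges are *marked*. Marked edges must map into $R$, and the others into $E(G)$. We compute injective counts by induction on the number of nodes.

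Every edge of $P$ that lies on a cycle lies on one of length at most $\ell$. Indeed, since $P\ne C_{\ell+1}$, a cycle of length $\ell+1$ has a chord, which splits it into two shorter cycles. Marking all non-bridges therefore does not change the injective count.

Now every unmarked edge is a bridge. Deleting the unmarked edges leaves components arranged in a rooted tree. Compute the homomorphism count from the leaves upward. Each unmarked edge needs one sum aggregation of integers at most $n^{\ell+1}$. Sums within a component involve only $R$ and earlier aggregates, so they are free.

The homomorphism count is the sum of the injective counts of all loopless quotients, where a quotient edge is marked if one of its preimages is. Proper quotients are connected and have fewer nodes, in particular at most $\ell$. Subtracting their counts completes the induction.

Subgraph counts are constant multiples of injective counts. Homomorphism counts of the original pattern follow from the same quotient identity. ∎

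## B Multilinear Forms on Product Sets

Fix $q\in(0,1)$. A *standardized Bernoulli vector* is $X=(B-q\mathbf 1)/\sqrt{q(1-q)}$, where $B$ has law $\nu=\operatorname{Ber}(q)^{\otimes N}$. We write $|\cdot|$ for the Euclidean norm.

**Step 1: Relative entropy controls the covariance.**

**Lemma B.1.** *Let $B$ instead have law $\mu$, and let $\bar x$ and $\Sigma$ be the resulting mean and covariance of $X$. With $\eta=2\,\mathrm{KL}(\mu\|\nu)/(q(1-q))$,*
$$|\bar x|^2\le\eta,\qquad \operatorname{tr}\big[(\Sigma^{1/2}-I)^2\big]\le2\eta.$$

*Proof.* We first prove the Bernoulli case of Marton's coupling inequality. Take independent uniform $U_i\in[0,1]$ and set
$$q_i=\mu(B_i=1\mid B_{<i}),\qquad B_i=\mathbf 1\{U_i\le q_i\},\qquad B_i'=\mathbf 1\{U_i\le q\}.$$
Then $B\sim\mu$ and $B'\sim\nu$. The binary relative entropy is $\mathrm{kl}(a\|b)=\int_b^a\frac{a-s}{s(1-s)}\,ds$, so
$$\frac{(a-b)^2}{\max(a,b)}\le2\,\mathrm{kl}(a\|b),\qquad \frac{(a-b)^2}{1-\min(a,b)}\le2\,\mathrm{kl}(a\|b).\tag{1}$$

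Given all of $B$, the variable $U_i$ is uniform on $[0,q_i]$ or on $(q_i,1]$. Hence, given $B_{<i}$, the second moment of $\mathbb E[B_i'-B_i\mid B]$ is $(q_i-q)^2/q_i$ if $q_i\ge q$, and $(q_i-q)^2/(1-q_i)$ otherwise.

In the other direction, $B'_{>i}$ is independent of $U_{\le i}$. By Jensen's inequality, the second moment of $\mathbb E[B_i-B_i'\mid B']$ is at most that of $\mathbb E[B_i-B_i'\mid U_{<i},B_i']$. Given $U_{<i}$, the latter is $(q_i-q)^2/(1-q)$ if $q_i\ge q$, and $(q_i-q)^2/q$ otherwise.

Let $X'$ be the standardization of $B'$. Summing (1) with the chain rule for relative entropy gives
$$\mathbb E\big|\mathbb E[X\mid X']-X'\big|^2\le\eta,\qquad \mathbb E\big|\mathbb E[X'\mid X]-X\big|^2\le\eta.\tag{2}$$
Since $\mathbb EX'=0$, the first inequality gives $|\bar x|^2\le\eta$.

Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $x$. Conditional expectation does not increase variance, and $\langle u,X'\rangle$ has variance one. Hence
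$$1-\big\|\langle u,\mathbb E[X\mid X']-X'\rangle\big\|\le\sqrt x\le1+\big\|\langle u,\mathbb E[X'\mid X]-X\rangle\big\|.$$
Sum $(\sqrt x-1)^2$ over an orthonormal eigenbasis and apply (2). ∎

**Step 2: Product sets retain most of the variance.**

For a tensor $t$ of order $m$, define the Gram matrices
$$Q_j[a,b]=\sum_{\mathbf i}t(a,\mathbf i)\,t(b,\mathbf i),$$
where $a,b$ occupy position $j$ and $\mathbf i$ ranges over the other positions.

**Proposition B.2.** *Let $X^1,\dots,X^m$ be independent standardized Bernoulli vectors, and let $T=\langle t,X^1\otimes\cdots\otimes X^m\rangle$. Suppose $\Pi=\Pi(X^1,\dots,X^m)$ takes at most $e^K$ values, and each of its fibers is a product set $S_1\times\cdots\times S_m$. Then*
$$\big\|\mathbb E[T\mid\Pi]\big\|^2\le C_m\,\frac{K}{q(1-q)}\,\max_j\|Q_j\|_{\mathrm{op}}.$$

*Proof.* Given $\Pi=\pi$, the vectors remain independent. Denote their conditional laws, means and covariances by $\mu_j$, $\bar x_j$ and $\Sigma_j$, and their original laws by $\nu_j$. Then $\sum_j\mathrm{KL}(\mu_j\|\nu_j)=-\ln\Pr(\Pi=\pi)$, whose expectation is at most $K$.

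Substituting $X^j=\bar x_j+(X^j-\bar x_j)$ splits $T$ into $2^m$ conditionally orthogonal terms. Keeping only the fully centered term gives
$$\operatorname{Var}(T\mid\Pi)\ge\langle t,(\Sigma_1\otimes\cdots\otimes\Sigma_m)t\rangle.\tag{3}$$

With $c=1+2\sqrt m$, all $x_1,\dots,x_m\ge0$ satisfy
$$\prod_jx_j\ge1+\sum_j(x_j-1)-c\sum_j(\sqrt{x_j}-1)^2.\tag{4}$$
To check this, put $\epsilon_j=\sqrt{x_j}-1$, so the right side is $1+\sum_j(2\epsilon_j-2\sqrt m\,\epsilon_j^2)$. If all $\epsilon_j\ge-1/2$, use $y\ge1+\ln y$ and $\ln(1+\epsilon)\ge\epsilon-\epsilon^2$. Otherwise the right side is at most $-\sqrt m/2+(m-1)/(2\sqrt m)<0$.

Apply (4) in a product eigenbasis of the $\Sigma_j$. Together with (3), this gives
$$\operatorname{Var}(T\mid\Pi)\ge|t|^2+\sum_j\operatorname{tr}[(\Sigma_j-I)Q_j]-c\sum_j\operatorname{tr}[(\Sigma_j^{1/2}-I)^2Q_j].$$
We have $\mathbb ET^2=|t|^2$ and $\mathbb E\Sigma_j=I-\mathbb E\bar x_j\bar x_j^\top$. Therefore
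$$\|\mathbb E[T\mid\Pi]\|^2\le\sum_j\|Q_j\|_{\mathrm{op}}\;\mathbb E\Big(|\bar x_j|^2+c\operatorname{tr}\big[(\Sigma_j^{1/2}-I)^2\big]\Big).$$
Lemma B.1 proves the claim with $C_m=2(1+2c)$. ∎

## C Proof of Theorem 4.1

Write $v=v(H)$, $m=e(H)$ and $\Delta=\Delta_r$. Let $\epsilon_1$ be the target term and $\epsilon_2$ the motif term. The left side of the theorem is at most one, so we may assume $\epsilon_1\le1$. Then $\Delta(J)\ge1$ for every induced $J\subseteq H$ with at least one edge, the case of exactly one edge being immediate.

**Step 1: Lift the signed count to a host graph.**

Draw $\Gamma\sim G(n,r)$ and independent bits $B_e\sim\operatorname{Ber}(q)$, where $q=p/r\le1/2$. The graph $G=\{e\in\Gamma:B_e=1\}$ has law $G(n,p)$. Set
$$X_e=\frac{B_e-q}{\sqrt{q(1-q)}},\qquad Y_e=\frac{\mathbf 1\{e\in\Gamma\}}{\sqrt r}X_e.$$
Since $Y_e$ is centered, $\mathbb E[Y_e\mid A_e]=\varrho\,g_e$, where
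$$\varrho=\mathbb E[Y_eg_e]=\sqrt{\frac{1-q}{1-p}}\ge\frac1{\sqrt2}.$$

Independently, color every node with a uniform element of $V(H)$. Call $\varphi:V(H)\to[n]$ *colorful* if $\varphi(i)$ has color $i$ for every $i$. Define
$$T=\sum_{\varphi\text{ colorful}}\ \prod_{e\in E(H)}Y_{\varphi(e)}.$$
Colorful maps are injective, and each injective map is colorful with probability $v^{-v}$. Thus
$$\mathbb E[T\mid G,\omega]=v^{-v}\varrho^m\sqrt{\operatorname{aut}(H)(n)_v}\;Z_H.$$
Because $\tau$ is a function of $(G,\omega)$,
$$\|\mathbb E[Z_H\mid\tau]\|^2\le Cn^{-v}\|\mathbb E[T\mid\tau]\|^2.\tag{5}$$

**Step 2: Discard the exceptional copies.**

Let $\Gamma^*=R_{\mathcal P}(\Gamma)$. Call a host edge *overloaded* if it lies in more than $2\Delta(H)$ colorful copies of $H$ in $\Gamma$. Call a colorful copy in $\Gamma$ *bad* if it has an edge that is overloaded or belongs to $\Gamma^*$, and *good* otherwise. Split $T=T_{\rm good}+T_{\rm bad}$ accordingly.

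Given $\Gamma$ and the coloring, distinct copies contribute orthogonal monomials in the $X_e$. Hence
$$\|T_{\rm bad}\|^2=r^{-m}\,\mathbb E[\#\text{bad copies}].$$

Fix the coloring and a colorful map $\varphi$, and condition on $\varphi(H)\subseteq\Gamma$. Consider the copies of $P\in\mathcal P$ that share an edge with $\varphi(H)$. Classify them by the set $U\subseteq V(H)$ of shared nodes. At most $e(H[U])$ edges are shared, so their expected number is at most
$$C\sum_Un^{v(P)-|U|}r^{e(P)-e(H[U])}=C\sum_U\frac{\Delta(P)}{\Delta(H[U])}\le C'\Delta(P).$$
The expected number of colorful copies with an edge in $\Gamma^*$ is therefore at most $Cn^vr^m\epsilon_2$.

Next, fix a pair $e$ whose colors are adjacent in $H$. Let $M$ count the colorful copies through $e$ whose other edges all lie in $\Gamma$. This count is independent of whether $e\in\Gamma$, and $\mathbb EM\le\Delta(H)$.

Two colorful maps that agree exactly on $U$ share exactly the edges of $H[U]$. Their indicators in $M$ are independent unless $H[U]$ has at least two edges. Summing over the remaining $U$ gives
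$$\operatorname{Var}M\le\sum_Un^{2v-|U|-2}r^{2m-e(H[U])-1}\le\Delta(H)^2\epsilon_1.$$
On the event $M>2\Delta(H)$, we have $M\le2(M-\mathbb EM)^2/\Delta(H)$. It follows that
$$\mathbb E\big[M\,\mathbf 1\{M>2\Delta(H)\}\big]\le2\Delta(H)\epsilon_1.$$
There are at most $n^2$ pairs, each in $\Gamma$ with probability $r$. The expected number of copies with an overloaded edge is thus at most $2n^vr^m\epsilon_1$. Altogether,
$$\|T_{\rm bad}\|^2\le Cn^v(\epsilon_1+\epsilon_2).\tag{6}$$

**Step 3: Refine the transcript into product sets.**

For each edge $j$ of $H$, let $E_j$ consist of the edges of $\Gamma\setminus\Gamma^*$ between the two color classes joined by $j$. Let $\Omega$ record the seed, the coloring, $\Gamma$, and all bits $B_e$ outside these $m$ blocks. Given $\Omega$, the bits in the blocks are independent $\operatorname{Ber}(q)$ variables.

Every copy of a motif in $G$ is also a copy in $\Gamma$, so its edges lie in $\Gamma^*$. Consequently, **$\Omega$ determines $R_{\mathcal P}(G)$**.

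For each block $j$, record $|E_j\cap E(G)|$ and the partial aggregates
$$\bigoplus_{u:\,ux\in E_j\cap E(G)}m_t(u,x,\tau_{t-1})\qquad(x\in[n],\ t\le L).$$
Let $\Pi$ collect these records. It takes at most $(n^22^{n\kappa})^m\le e^{Cn\kappa}$ values. Together with $\Omega$, it determines $\tau_0$ and then each $\tau_t$, because $\oplus$ is associative and commutative.

Fix $\Omega$ and a value $\pi$, and compute the transcripts they determine. By induction on $t$, we have $\Pi=\pi$ exactly when every block reproduces its own records in $\pi$, with messages evaluated at those transcripts. Each such condition involves only one block. The fibers of $\Pi$ are therefore product sets.

**Step 4: Apply the multilinear bound.**

Given $\Omega$,
$$T_{\rm good}=r^{-m/2}\Big\langle t,\bigotimes_j(X_e)_{e\in E_j}\Big\rangle,$$
where $t$ is the indicator tensor of the good copies. Since $H$ has minimum degree at least two, any $m-1$ edges of a colorful copy determine the last one. Each $Q_j$ is therefore diagonal. Its entries count the good copies through an edge, so $\|Q_j\|_{\rm op}\le2\Delta(H)$.

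Apply Proposition B.2 for each value of $\Omega$ and average. Since $nrq=d$,
$$\|\mathbb E[T_{\rm good}\mid\Omega,\Pi]\|^2\le Cr^{-m}\,\frac{n\kappa}{q}\,n^{v-2}r^{m-1}=Cn^v\frac\kappa d.\tag{7}$$
Finally, $\tau$ is a function of $(\Omega,\Pi)$, so
$$\|\mathbb E[T\mid\tau]\|\le\|\mathbb E[T_{\rm good}\mid\Omega,\Pi]\|+\|T_{\rm bad}\|.$$
Combining this with (5), (6) and (7) proves the theorem. ∎

## D Proofs of Theorems 4.2 and 4.3

### D.1 Preliminaries for the Proofs

The next two lemmas are standard in Janson's theory. Put $W(H)=n^{v(H)}p^{e(H)}$, and let $\widetilde N_F$ be $N_F$ standardized to mean zero and variance one.

**Lemma D.1.** *We have $\widetilde N_F=\sum_H\beta_HZ_H$, summed over the isomorphism types of nonempty patterns $H\subseteq F$. The coefficients are positive, $\sum_H\beta_H^2=1$, and $\beta_H^2/\beta_{H'}^2\asymp W(H')/W(H)$. If $H\ne K_2$ has a node of degree one, then $\beta_H^2=O(1/d)$. For $F=C_k$,*
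$$\frac{\beta_{K_2}^2}{\beta_{C_k}^2}=(1+o(1))\frac{kd^{k-1}}{n(1-p)^{k-1}}.\tag{8}$$

*Proof.* Substitute $A_e=p+\sigma g_e$. The coefficient of $Z_H$ in $N_F$ is
$$c_{F,H}\;p^{e(F)-e(H)}\sigma^{e(H)}\sqrt{(n)_{v(H)}/\operatorname{aut}(H)},$$
where $c_{F,H}\asymp n^{v(F)-v(H)}$ counts the copies of $F$ in $K_n$ that contain a given copy of $H$. Its square has order $W(F)^2/W(H)$.

If $H\neq K_2$ has a node of degree one, delete its edge and any nodes that become isolated. This leaves a nonempty $H'$ with $W(H)\ge dW(H')$.

For (8), use $c_{C_k,K_2}=(n-2)_{k-2}$ and $\operatorname{aut}(C_k)=2k$. ∎

Let $h_a=\mathrm{He}_a/\sqrt{a!}$ be the normalized Hermite polynomials. Take independent standard normal variables $\xi_S$, indexed by paths and cycles $S$. If $H$ has $a_S$ components of type $S$, write $h_H(\xi)=\prod_Sh_{a_S}(\xi_S)$.

**Lemma D.2.** *If $d\to\infty$, all joint moments of the $Z_H$, for patterns of maximum degree at most two, converge to those of the $h_H(\xi)$. In particular,*
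$$\big\|Z_H-h_H\big((Z_S)_S\big)\big\|\to0.$$

*Proof.* Expand $\mathbb E\prod_{i=1}^sZ_{H_i}$ over injective maps $\varphi_1,\dots,\varphi_s$, and group the terms by overlap type. Let $\mu(x)$ be the number of maps that cover a node or edge $x$. A type contributes zero unless every covered edge, and hence every covered node, has $\mu\ge2$. Since $|\mathbb Eg_e^j|\le\sigma^{2-j}$ for $j\ge2$, its contribution is at most a constant times
$$\prod_{\text{nodes }x}n^{1-\mu(x)/2}\prod_{\text{edges }x}p^{1-\mu(x)/2}.$$

Let $J_i\subseteq H_i$ consist of the nodes and edges whose images were covered at least twice by earlier maps. Each $x$ is counted in exactly $\mu(x)-2$ of these subgraphs. The displayed product thus equals $\prod_iW(J_i)^{-1/2}$. Every nonempty $J_i$ has $v(J_i)\ge e(J_i)$, and so $W(J_i)\ge d$.

Only types with $\mu\equiv2$ survive. In such a type, the components coincide in pairs coming from different $H_i$. Each pair of type $S$ can be identified in $\operatorname{aut}(S)$ ways, and $\operatorname{aut}(H)=\prod_S\operatorname{aut}(S)^{a_S}a_S!$. The limit is therefore the number of these pairings divided by $\prod_{i,S}\sqrt{a_{i,S}!}$. This is Wick's formula for $\mathbb E\prod_ih_{H_i}(\xi)$.

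The last assertion follows by expanding the square. ∎

### D.2 Proof of Theorem 4.2

By Cauchy–Schwarz,
$$|\operatorname{corr}(h,N_F)|\le\|\mathbb E[\widetilde N_F\mid\tau]\|\le\sum_H\beta_H\|\mathbb E[Z_H\mid\tau]\|.$$
The term $H=K_2$ equals $\operatorname{corr}(e(G),N_F)$. By Lemma D.1, the other patterns with a node of degree one contribute $O(d^{-1/2})$.

Choose $\theta$ with $m_2(F)<\theta<d_2(P)$ for all $P\in\mathcal P$, and set $r=n^{-1/\theta}$. For some $c>0$, we have $\Delta_r(P)\le n^{-2c}$ for all $P$, and $\Delta_r(J)\ge n^{2c}$ for all $J\subseteq F$ with at least two edges.

Let $H$ have minimum degree at least two. If $p\le r/2$, Theorem 4.1 bounds its term by $C(\sqrt{\kappa/d}+n^{-c})$. If $p>r/2$, then
$$\beta_H^2\le C\,\frac{W(K_2)}{W(H)}=\frac{C}{\Delta_p(H)}\le C'n^{-2c}.\qquad∎$$

### D.3 Proof of Theorem 4.3

Let $H$ be a nonempty disjoint union of cycles longer than $\ell$. Apply Theorem 4.1 with $r=D/n$, where $D=\max\{2d,n^{2/(2\ell-1)}\}$. Then
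$$\Delta_r(J)=n^{v(J)-e(J)-1}D^{e(J)-1}.$$

Let $J\subseteq H$ have at least two edges. If $v(J)>e(J)$, then $\Delta_r(J)\ge D$. Otherwise $J$ is a union of cycles, and $\Delta_r(J)\ge D^\ell/n$. For $3\le j\le\ell$, we have $\Delta_r(C_j)\le D^{\ell-1}/n$. Hence
$$\|\mathbb E[Z_H\mid\tau]\|^2\le C\Big(\frac\kappa d+\frac{d^{\ell-1}}n+n^{-1/(2\ell-1)}\Big)\to0.\tag{9}$$

By Lemma D.2, every nonconstant Hermite product in $Z_{\ell+1},\dots,Z_m$ has conditional expectation tending to zero in $L^2$. So every conditional moment converges in probability to the corresponding Gaussian moment.

The Gaussian law is determined by its moments. For each $\psi$ and $\varepsilon$, sufficient closeness of finitely many moments therefore forces the integrals of $\psi$ to be within $\varepsilon$. This proves the claim. ∎

## E Proofs of the Results in Section 5

### E.1 Proof of Theorem 5.1

If $k\le\ell$, the revealed edges determine $N_{C_k}$. Let $k>\ell$. It suffices to treat subsequences along which $\sqrt{kd^{k-1}/n}\to\gamma\in[0,\infty]$.

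Every proper nonempty subpattern of $C_k$ has a node of degree one. If $\gamma=\infty$, Lemma D.1 therefore gives $\|\widetilde N_{C_k}-Z_2\|\to0$. Both variables converge to a standard normal, so the median of $\widetilde N_{C_k}$ tends to zero. The sign of $Z_2$ then has accuracy tending to one.

If $\gamma<\infty$, then $p\to0$ and $d^{\ell-1}/n\le d^{k-2}/n\to0$. By Lemma D.1,
$$\Big\|\widetilde N_{C_k}-\frac{\gamma Z_2+Z_k}{\sqrt{1+\gamma^2}}\Big\|\to0.$$
By Lemma D.2 the median again tends to zero, and the label equals $\mathbf 1\{Z_k>-\gamma Z_2\}$ with probability tending to one.

The transcript determines $Z_2$. By Theorem 4.3 and the continuity of $\Phi$, the conditional distribution function of $Z_k$ converges uniformly to $\Phi$, in probability. The conditional probability of label one is thus $\Phi(\gamma Z_2)+o(1)$ in $L^1$. The sign of $Z_2$ is asymptotically optimal, and its accuracy tends to
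$$\mathbb E\,\Phi(\gamma|\xi|)=\frac12+\frac{\arctan\gamma}{\pi}.\qquad∎$$

### E.2 Proof of Theorem 5.3

Expectations over graphs are taken under $G(n,p)$. Put $\theta_k=\sqrt{\lambda^k/(2k)}$.

**Step 1: Expand the likelihood ratio in cycles.**

The likelihood ratio of the block model is
$$\mathcal L=\mathbb E_z\prod_{u<v}\big(1+\sqrt{\lambda/n}\,z_uz_vg_{uv}\big).$$
Expanding the logarithm gives
$$\mathbb E\mathcal L^2=\mathbb E_z\prod_{u<v}\Big(1+\frac\lambda nz_uz_v\Big)=e^{-\lambda/2-\lambda^2/4+o(1)}\;\mathbb E_z\,e^{\lambda(\sum_vz_v)^2/(2n)}.$$
For a standard normal $\xi$, the last expectation equals $\mathbb E\cosh^n(\xi\sqrt{\lambda/n})$. This is at most $\mathbb Ee^{\lambda\xi^2/2}=(1-\lambda)^{-1/2}$. Therefore
$$\limsup\mathbb E\mathcal L^2\le\exp\Big(\sum_{k\ge3}\theta_k^2\Big).\tag{10}$$

For a finitely supported multi-index $a=(a_k)_{k\ge3}$, let $H_a$ be the disjoint union of $a_k$ cycles of each length $k$. Set $Z_{H_0}=1$. Every degree in $H_a$ is even, so with $v=v(H_a)$,
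$$\mathbb E[\mathcal LZ_{H_a}]=(\lambda/n)^{v/2}\sqrt{(n)_v/\operatorname{aut}(H_a)}\longrightarrow c_a:=\prod_k\frac{\theta_k^{a_k}}{\sqrt{a_k!}}.$$
The sum $\sum_ac_a^2$ equals the right side of (10). By orthonormality, every finite set $I$ of multi-indices satisfies
$$\limsup\Big\|\mathcal L-\sum_{a\in I}c_aZ_{H_a}\Big\|\le\epsilon_I:=\Big(\sum_{a\notin I}c_a^2\Big)^{1/2}.\tag{11}$$

**Step 2: Condition on the transcript.**

The vector $V=(\widetilde N_{C_3},\dots,\widetilde N_{C_\ell})$ is a function of $\tau_0$. For $k\le\ell$, the ratio (8) tends to zero. Lemmas D.1 and D.2 then give $V_k-Z_k\to0$ in $L^s$ for every finite $s$.

Split $a=a'+a''$ into its parts supported on $k\le\ell$ and on $k>\ell$. Writing $h_{a'}(V)=\prod_{k\le\ell}h_{a_k}(V_k)$, Lemma D.2 gives
$$\big\|Z_{H_a}-h_{a'}(V)Z_{H_{a''}}\big\|\to0.$$
If $a''\ne0$, Cauchy–Schwarz and (9) imply
$$\mathbb E\big|\mathbb E[Z_{H_a}\mid\tau]\big|\le\|h_{a'}(V)\|\;\|\mathbb E[Z_{H_{a''}}\mid\tau]\|+o(1)\to0.$$
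Set $f_I=\sum_{a\in I,\ a''=0}c_ah_a$. With (11), we obtain
$$\limsup\mathbb E\big|\mathbb E[\mathcal L\mid\tau]-f_I(V)\big|\le\epsilon_I.\tag{12}$$

**Step 3: Identify the optimal test.**

The polynomial $f_I$ is a truncation of the Hermite expansion of
$$f(x)=\exp\Big(\sum_{k=3}^{\ell}\theta_kx_k-s_\ell^2/2\Big).$$
For a standard normal vector $\xi$, we thus have $\|f(\xi)-f_I(\xi)\|\le\epsilon_I$. Moreover, $V$ converges to $\xi$ in distribution, with all moments.

The likelihood ratio of the transcript is $\mathbb E[\mathcal L\mid\tau]$. The best accuracy of any function of $\tau$ is therefore
$$\tfrac12+\tfrac14\,\mathbb E\big|\mathbb E[\mathcal L\mid\tau]-1\big|.$$
Let $n\to\infty$ in (12), and then let $\epsilon_I\to0$. For every sequence of networks, this accuracy converges to
$$\tfrac12+\tfrac14\,\mathbb E|f(\xi)-1|=\Phi(s_\ell/2).$$

For $\ell=2$, a constant prediction attains this value. For $\ell\ge3$, predict the block model when $\sum_k\theta_kV_k>s_\ell^2/2$. Under $G(n,p)$, this event has probability tending to $1-\Phi(s_\ell/2)$. By (12), its probability under the block model tends to
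$$\mathbb E\Big[f(\xi)\,\mathbf 1\Big\{\sum_k\theta_k\xi_k>s_\ell^2/2\Big\}\Big]=\Phi(s_\ell/2).$$
This linear threshold therefore attains the limit. ∎
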